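\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\setcitestyle{authoryear,open={[},close={]},aysep={,}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ldet}{ldet}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vect}{vec}
\newcommand{\e}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\zopt}{z_{\mathrm{MERSP}}}
\newcommand{\zp}{z_{\mathrm{proj}}}
\newcommand{\zh}{z_{\mathrm{hNLP}}}
\newcommand{\zhc}{\bar z_{\mathrm{hNLP}}}
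\newcommand{\zs}{z_{\mathcal{S}}}
\newcommand{\zc}{z_{\mathrm{can}}}

\title{The projector bound for maximum-entropy remote sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the maximum-entropy remote sampling problem (MERSP), one observes $s$ out of $n$ Gaussian random variables in order to learn as much as possible about $t$ further variables, the targets. Exact algorithms depend on upper bounds. Ponte, Fampa and Lee recently introduced the ``hyper-scaled NLP bound'' (hNLP bound), and they proved that its complementary version dominates the ``spectral bound'' under a condition that holds when $t\le s$.

We introduce the ``projector bound'', the value of a parameter-free convex program of polynomial size. With no condition on $t$, it dominates the spectral bound and both versions of the hNLP bound, for all admissible hNLP parameters at once. It is strictly better than the spectral bound on every instance where the latter is not exact. Its improvement over the best of these bounds can be arbitrarily large, even for $t=1$. Its integrality gap is at most $m(1+\log\kappa)$, where $m\le\min\{s,n-s,t\}$ and $\kappa$ is the condition number of the covariance matrix given the targets. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time bound can lower the coefficient of $m\log\kappa$. The construction also extends the factorization, linx and BQP bounds to MERSP, which had been left open.
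\end{abstract}

\section{Introduction}\label{sec:intro}

Let $C$ be the covariance matrix of a Gaussian random vector whose coordinates are split into observable ones, $N:=\{1,\dots,n\}$, and a set $T$ of $t$ targets, with $C[T,T]\succ0$. The covariance matrices of the observable coordinates, before and after conditioning on the targets, are
\[
B:=C[N,N],\qquad B_T:=B-C[N,T]\,C[T,T]^{-1}C[T,N].
\]
Given an integer $0<s<n$, we call $S\subset N$ \emph{feasible} if $|S|=s$ and $B_T[S,S]\succ0$. Writing $\ldet$ for $\log\det$, the \emph{maximum-entropy remote sampling problem} is
\begin{equation}\tag{MERSP}
\zopt:=\max\left\{\ldet B[S,S]-\ldet B_T[S,S]~:~S\text{ feasible}\right\}.
\end{equation}
The objective is twice the mutual information between the observed variables and the targets. For $B_T=I$, this is the \emph{maximum-entropy sampling problem} (MESP).

Our standing assumption is that
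\begin{equation}\label{eq:assume}
r:=\rank B_T=\rank B\quad\text{and}\quad s<r.
\end{equation}
It holds whenever $C\succ0$, which is the case $r=n$. The equality of ranks says that $B_T\succeq\psi B$ for some $\psi>0$, so it is the condition under which \citep[Lemma 6]{PFL} treats singular matrices. The excluded case $s=r$ is trivial, since all feasible sets then have the same value.

\medskip
\noindent{\bf Literature.}
MERSP goes back to \citep{Bueso} and \citep{AFLW}. The latter gave the ``spectral bound'' and the ``complementary NLP bound''. Our starting point is \citep{PFL}, which generalized the second of these to the original and complementary hNLP bounds. Theorem 5 of that work says that the complementary NLP bound dominates the spectral bound if $t\le s$, or if $\rank C[N,T]\le s$, or if a certain eigenvalue inequality holds. Its last section asks for extensions to MERSP of three bounds for MESP: the ``linx bound'' \citep{linx}, the ``BQP bound'' \citep{BQP}, and the ``factorization bound'' \citep{Nikolov,LiXie}.

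More is known for MESP. There, the factorization bound dominates the spectral bound \citep{CFL}, and it was strengthened to the ``augmented factorization bound'' in \citep{Li}. Recent developments include \citep{Shen}, \citep{NLPId} and \citep{Machado}. The work closest to ours in method is \citep{PAFL}. For a different generalization of MESP, it relaxes a projection-matrix variable, evaluates the linx and NLP objectives on that variable, and compares them with a spectral bound. The objectives of all these problems have no negative $\ldet$ term.

\medskip
\noindent{\bf Our approach.}
We use $B_T$ as an inner product. Then the MERSP objective becomes a single log-determinant, which depends on $S$ only through an orthogonal projector $P_S$. We apply the concave function of \citep{Li} to a relaxed projector, and we link that projector to the selection variables by semidefinite constraints.

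The linking constraints have precedents in quadratic optimization with indicator variables. Up to congruence, $P_S$ is the zero-padded inverse of $B_T[S,S]$, and the convex hull of such matrices is studied in \citep{Wei}. Our constraints are a matrix-valued and two-sided form of the ``optimal perspective relaxation'' (see \citep{Dong} and \citep{Han}), in which one semidefinite program accounts for all ways of splitting off a diagonal matrix. A single splitting of this kind underlies the relaxations for design with correlated noise in \citep{Liu} and \citep{Pazman}.

\medskip
\noindent{\bf Organization and Contributions.}
In \S\ref{sec:proj}, we define the projector bound $\zp$.

In \S\ref{sec:compare}, we prove our main result, Theorem \ref{thm:main}. For every $C\succ0$ and all $s$ and $t$,
\[
\zopt\le\zp\le\min\{\zs,\ \zh,\ \zhc\},
\]
where $\zs$ is the spectral bound, and $\zh$ and $\zhc$ are the two hNLP bounds with globally optimized parameters. The comparison with $\zh$ also covers singular $C$. We have $\zp<\zs$ unless $\zs=\zopt$. We also show that the hypothesis $t\le s$ of \citep[Theorem 5]{PFL} cannot be relaxed to $t\le s+1$ for the hNLP bounds themselves, so a new bound is needed.

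In \S\ref{sec:gap}, we bound the integrality gap, and we prove that the leading term of this guarantee is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In \S\ref{sec:variants}, we give two cheaper relaxations that still dominate the spectral bound unconditionally, and we extend the linx and BQP bounds. In \S\ref{sec:out}, we list some open questions.

\medskip
\noindent{\bf Further Notation.}
The symmetric and positive-semidefinite matrices of order $k$ form the sets $\mathbb S^k$ and $\mathbb S^k_+$. The vector $\lambda(M)$ lists the eigenvalues of $M$ in nonincreasing order, and $\vect(M)$ stacks the columns of $M$. We write $\e$ for an all-ones vector, $\e_i$ for a standard unit vector, and $\chi^S$ for the incidence vector of $S$. Powers of vectors and inequalities between vectors are componentwise.

\section{The projector bound}\label{sec:proj}

By \eqref{eq:assume}, we can write
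\[
B_T=VV^\top,\qquad B=VAV^\top,\qquad V\in\R^{n\times r},\quad A\in\mathbb S^r .
\]
Here $A\succeq I$ and $\rank(A-I)=\rank C[N,T]$. Let $a_i:=\lambda_i(A)$, and let $v_i^\top$ be row $i$ of $V$. Let $u_i$ be the solution of $Vu_i=\e_i$ if there is one, and let $u_i:=0$ otherwise. If $r=n$, then $\sum_i v_iu_i^\top=I$.

For feasible $S$, let the columns of $U\in\R^{r\times s}$ be an orthonormal basis of $\operatorname{span}\{v_i:i\in S\}$, and let $P_S:=UU^\top$. The rows of $V$ indexed by $S$ form a matrix $ZU^\top$ with $Z$ invertible, so
\begin{equation}\label{eq:value}
\ldet B[S,S]-\ldet B_T[S,S]=\ldet(U^\top AU).
\end{equation}
Moreover,
\begin{equation}\label{eq:kill}
P_Su_i=0\ \text{ for }i\notin S,\qquad (I-P_S)v_i=0\ \text{ for }i\in S.
\end{equation}

We relax $(\chi^S,P_S)$ to $(x,P)\in\R^n\times\mathbb S^r$, and \emph{we always write $Q:=I-P$}. An auxiliary variable $W\in\mathbb S^{r^2}$, with $r\times r$ blocks $W_{jk}$, stands for $\vect(P)\vect(P)^\top$. For $M\in\mathbb S^r$, the expressions
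\[
\cW(M):=\textstyle\sum_{j,k}M_{jk}W_{jk},\qquad \overline\cW(M):=M-PM-MP+\cW(M)
\]
then stand for $PMP$ and $QMQ$. Let $\cP$ be the set of pairs $(x,P)$ for which some $W$ satisfies
\begin{gather}
\e^\top x=s,\qquad \tr P=s,\qquad \cW(I)=P,\qquad W\succeq\vect(P)\vect(P)^\top,\label{eq:P1}\\
\begin{pmatrix}x_i&u_i^\top P\\Pu_i&\cW(u_iu_i^\top)\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}1-x_i&v_i^\top Q\\Qv_i&\overline\cW(v_iv_i^\top)\end{pmatrix}\succeq0,\qquad i\in N.\label{eq:P2}
\end{gather}
These constraints are convex, and they imply $x\in[0,1]^n$ and $\tr W=s$. Hence $\cP$ is convex and compact.

We call $w\in\R^n_+$ a \emph{weight} if $\sum_iw_iv_iv_i^\top\preceq I$. Every sufficiently small positive vector is a weight. The next lemma shows that $\cP$ enforces one inequality for each weight.

\begin{lemma}\label{lem:region}
Let $(x,P)\in\cP$, let $w$ be a weight, and define
\[
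E:=I-\sum_{i\in N}w_iv_iv_i^\top,\qquad \Sigma:=\sum_{i:\,x_i<1}\frac{w_ix_i}{1-x_i}\,v_iv_i^\top .
\]
Then
\begin{equation}\label{eq:var}
Qv_i=0\ \text{ if }x_i=1,\qquad\text{and}\qquad Q\succeq QEQ+\sum_{i:\,x_i<1}\frac{w_i}{1-x_i}\,Qv_iv_i^\top Q .
\end{equation}
Furthermore, \eqref{eq:var} implies that
\begin{itemize}
\item[(i)] $0\preceq Q\preceq(I+\Sigma)^{-1}\preceq I$;
\item[(ii)] $P\succeq\sum_iw_ix_iv_iv_i^\top$;
\item[(iii)] $Q\preceq\sum_i\frac{1-x_i}{w_i}u_iu_i^\top$, if $r=n$ and $w>0$.
\end{itemize}
\end{lemma}

\begin{proof}
For $M=yy^\top$, we have
\[
\overline\cW(M)-QMQ=\cW(M)-PMP=(y\otimes I)^\top\big(W-\vect(P)\vect(P)^\top\big)(y\otimes I)\succeq0 .
\]
By linearity, $\overline\cW(E)\succeq QEQ$. By \eqref{eq:P2}, $Qv_i=0$ if $x_i=1$, and $\overline\cW(v_iv_i^\top)\succeq Qv_iv_i^\top Q/(1-x_i)$ otherwise. Since $Q=\overline\cW(I)=\overline\cW(E)+\sum_iw_i\overline\cW(v_iv_i^\top)$, we obtain \eqref{eq:var}.

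(i) The right-hand side of the inequality in \eqref{eq:var} equals $Q(I+\Sigma)Q$. So $Z:=(I+\Sigma)^{1/2}Q(I+\Sigma)^{1/2}$ satisfies $Z\succeq Z^2$, which means that $0\preceq Z\preceq I$.

(ii) Let $h\in\R^r$ and $y:=Qh$. We write $h^\top Qh=2h^\top y-h^\top Qh$, and we apply \eqref{eq:var} to the last term:
\begin{align*}
h^\top Qh&\le 2h^\top Ey-y^\top Ey+\sum_{i:\,x_i<1}w_i\Big(2(v_i^\top h)(v_i^\top y)-\frac{(v_i^\top y)^2}{1-x_i}\Big)\\
&\le h^\top Eh+\sum_iw_i(1-x_i)(v_i^\top h)^2=h^\top h-\sum_iw_ix_i(v_i^\top h)^2 .
\end{align*}

(iii) We argue in the same way, but we use $h^\top y=\sum_i(u_i^\top h)(v_i^\top y)$ and drop the term $-y^\top Ey$:
\[
h^\top Qh\le\sum_{i:\,x_i<1}\Big(2(u_i^\top h)(v_i^\top y)-\frac{w_i(v_i^\top y)^2}{1-x_i}\Big)\le\sum_i\frac{1-x_i}{w_i}(u_i^\top h)^2 .\qedhere
\]
\end{proof}

We turn to the objective. The function $\varphi(\theta):=\theta-1-\log\theta$ is convex, and it decreases to $0$ on $(0,1]$. For $1\le k\le r$ and $M\in\mathbb S^r_+$, let
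\begin{equation}\label{eq:Gamma}
\Gamma_k(M):=\inf\Big\{\tr(\Theta M)+\textstyle\sum_{i=1}^k\lambda_i(\varphi(\Theta))~:~0\prec\Theta\preceq I\Big\}.
\end{equation}
As an infimum of nondecreasing affine functions, $\Gamma_k$ is concave, upper semicontinuous, and nondecreasing in the Loewner order. It is a dual form of the function in \citep[Proposition 2]{Li}, which builds on \citep{Nikolov}. We include proofs of the two properties that we need.

\begin{lemma}\label{lem:Gamma}
For $M\in\mathbb S^r_+$,
\begin{itemize}
\item[(i)] $\Gamma_k(M)\le\ldet(I+M)$, with equality if and only if $\rank M\le k$;
\item[(ii)] $\Gamma_k(M)=\max\big\{\sum_{i=1}^k\log(1+\mu_i):\mu\in\R^k_+,\ (\mu,0)\text{ majorizes }\lambda(M)\big\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M=\sum_i\lambda_iq_iq_i^\top$ be a spectral decomposition, with $\lambda_i:=\lambda_i(M)$. For $\lambda\ge0$, we have $\log(1+\lambda)\le\theta\lambda+\varphi(\theta)$, with equality at $\theta=1/(1+\lambda)$.

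(i) The choice $\Theta:=(I+M)^{-1}$ gives $\Gamma_k(M)\le\ldet(I+M)-\sum_{i>k}\varphi(1/(1+\lambda_i))$. The last sum is nonnegative, and it is positive if $\rank M>k$. If $\rank M\le k$, then for every $\Theta$, the inequalities of Jensen and Ky Fan give
\[
\ldet(I+M)\le\sum_{i\le k}\big(\lambda_i\,q_i^\top\Theta q_i+\varphi(q_i^\top\Theta q_i)\big)\le\tr(\Theta M)+\sum_{i\le k}\lambda_i(\varphi(\Theta)).
\]

(ii) If $(\mu,0)$ majorizes $\lambda(M)$, then $M$ is a convex combination of matrices with spectrum $(\mu,0)$. So concavity and (i) give ``$\ge$''. Conversely, let $\iota\in\{0,\dots,k-1\}$ be least such that $\delta:=\frac1{k-\iota}\sum_{i>\iota}\lambda_i\ge\lambda_{\iota+1}$. By minimality, $\lambda_\iota>\delta$ if $\iota\ge1$. Let $\mu:=(\lambda_1,\dots,\lambda_\iota,\delta,\dots,\delta)\in\R^k_+$. Then $(\mu,0)$ majorizes $\lambda(M)$, and $\Theta:=\sum_iq_iq_i^\top/(1+\max\{\lambda_i,\delta\})$ has value $\sum_i\log(1+\mu_i)$ in \eqref{eq:Gamma}.
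\end{proof}

With the positive-semidefinite matrices $K:=A/a_r-I$ and $\bar K:=a_1A^{-1}-I$, let
\begin{align*}
F(P)&:=s\log a_r+\Gamma_s\big(K^{1/2}PK^{1/2}\big),\\
\bar F(P)&:=\ldet A-(r-s)\log a_1+\Gamma_{r-s}\big(\bar K^{1/2}Q\bar K^{1/2}\big).
\end{align*}
The \emph{projector bound} is
\begin{equation}\tag{Proj}\label{Proj}
\zp:=\max\big\{\min\{F(P),\bar F(P)\}~:~(x,P)\in\cP\big\}.
\end{equation}
Sums of greatest eigenvalues are semidefinite representable. So, by Lemma \ref{lem:Gamma}(ii) with $\mu$ sorted, \eqref{Proj} can be written in polynomial size, using semidefinite constraints and logarithms of scalar variables.

\begin{proposition}\label{prop:exact}
Let $S$ be feasible. Then $(\chi^S,P)\in\cP$ if and only if $P=P_S$, and
\[
F(P_S)=\bar F(P_S)=\ldet B[S,S]-\ldet B_T[S,S].
\]
In particular, $\zopt\le\zp$.
\end{proposition}

\begin{proof}
By \eqref{eq:kill}, $W:=\vect(P_S)\vect(P_S)^\top$ shows that $(\chi^S,P_S)\in\cP$. Conversely, if $(\chi^S,P)\in\cP$, then by Lemma \ref{lem:region}, $P$ is positive semidefinite and fixes the range of $P_S$ pointwise. As $\tr P=s$, we get $P=P_S$.

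Complete $U$ to an orthogonal matrix $(U\ \bar U)$. By Lemma \ref{lem:Gamma}(i), $F(P_S)=s\log a_r+\ldet(I+U^\top KU)=\ldet(U^\top AU)$. Likewise, $\bar F(P_S)=\ldet A+\ldet(\bar U^\top A^{-1}\bar U)$, which equals $\ldet(U^\top AU)$ by Jacobi's identity. Now apply \eqref{eq:value}.
\end{proof}

\begin{remark}[Complementing]\label{rem:comp}
The construction uses only $A\succ0$. So for $r=n$, it applies to the \emph{complementary data} $(B^{-1},B_T^{-1},n-s)$, with $(V^{-\top},A^{-1})$ in place of $(V,A)$. This exchanges $u_i$ and $v_i$. The map
\[
(x,P,W)\mapsto\big(\e-x,\ Q,\ W-\vect(P)\vect(P)^\top+\vect(Q)\vect(Q)^\top\big)
\]
exchanges $\cW$ and $\overline\cW$, so it is a bijection between the two feasible regions. It also exchanges $F$ and $\bar F$, up to the constant $\ldet A=\ldet B-\ldet B_T$.
\end{remark}

\section{Comparison with the hNLP and spectral bounds}\label{sec:compare}

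We first recall the hNLP bound of \citep{PFL}, for data $(C_1,C_2,k)$. Parameters $\psi,\gamma>0$ and $\Phi,d,p\in\R^n_{++}$ are \emph{admissible} if
\[
C_2\succeq\psi C_1,\quad \Diag(d)\succeq\Diag(\Phi)C_2\Diag(\Phi),\quad p\ge\e,\quad \gamma d_i\le\exp(p_i-\sqrt{p_i})\ \text{ for }i\in N .
\]
This covers the Identity, Diagonal and Trace strategies. Let
\begin{align*}
\cL(x;M)&:=\Diag((\gamma d)^x)+\gamma\Diag(x^{p/2})\big(\Diag(\Phi)M\Diag(\Phi)-\Diag(d)\big)\Diag(x^{p/2}),\\
f(x)&:=\ldet\cL(x;\psi C_1)-\ldet\cL(x;C_2)-k\log\psi .
\end{align*}
For admissible parameters, $f$ is concave, and $f(\chi^S)=\ldet C_1[S,S]-\ldet C_2[S,S]$ for $|S|=k$ \citep[Proposition 1 and Corollary 4]{PFL}. The hNLP bound is the supremum of $f$ over the $x\in[0,1]^n$ with $\e^\top x=k$ at which $f$ is defined.

Let $\zh$ be the infimum of this bound over \emph{all} admissible parameters, for the data $(B,B_T,s)$. For $C\succ0$, let $\zhc$ be the same infimum for the complementary data, plus $\ldet B-\ldet B_T$. For $C\succ0$, the spectral bound of \citep{AFLW} is
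\[
\zs:=\inf\Big\{\textstyle\sum_{\ell=1}^s\big(\log\lambda_\ell(DBD)-\log\lambda_{n-\ell+1}(DB_TD)\big)~:~D\succ0\text{ diagonal}\Big\}.
\]
We also use $\zc:=\sum_{i=1}^s\log a_i$. This is the classical value attained by the first $s$ canonical variates, when arbitrary linear combinations may be observed.

To compare with the hNLP bounds, we define, for $\tau>0$ and $0\preceq P\preceq I$,
\begin{equation}\label{eq:g}
g_\tau(P):=\ldet\big(P^{1/2}AP^{1/2}+\tau Q\big)-(r-s)\log\tau=\ldet(AP+\tau Q)-(r-s)\log\tau .
\end{equation}
The first matrix is positive definite. The two determinants agree because the matrices are $\tau I+P^{1/2}(A-\tau I)P^{1/2}$ and $\tau I+(A-\tau I)P$. Since $AP+a_rQ=a_r(I+KP)$ and $AP+a_1Q=A(I+\bar KQ)$, Lemma \ref{lem:Gamma}(i) gives
\begin{equation}\label{eq:Fg}
F(P)\le g_{a_r}(P),\qquad \bar F(P)\le g_{a_1}(P).
\end{equation}

\begin{lemma}\label{lem:hNLP}
For every $(x,P)\in\cP$, we have $g_{a_1}(P)\le\zh$. If $C\succ0$, then also $g_{a_n}(P)\le\zhc$.
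\end{lemma}

\begin{proof}
Since $s<r$, every $i\in N$ is missed by some feasible set. So the average $(x^\circ,P^\circ)$ of the points $(\chi^S,P_S)$ has $x^\circ<\e$. By convexity of $\cP$ and continuity of $g_{a_1}$, we may assume that $x<\e$. We fix admissible parameters for $(B,B_T,s)$, and we show that $f(x)\ge g_{a_1}(P)$.

Admissibility implies that $w_i:=\Phi_i^2/d_i$ defines a weight, and that $\tau:=1/\psi\ge a_1$. Let $\xi_i:=(\gamma d_i)^{1-x_i}x_i^{p_i}$. As observed in \citep[proof of Lemma 11]{PFL}, $\xi_i\le x_i$. Indeed, for $x_i>0$,
\[
\log(\xi_i/x_i)\le(1-x_i)(p_i-\sqrt{p_i})-(p_i-1)(1-x_i)\le0 .
\]
With $\beta_i:=(\gamma d_i)^{x_i}(1-\xi_i)>0$, we have
\[
\cL(x;M)=\Diag(\beta)+\gamma\Diag(x^{p/2})\Diag(\Phi)M\Diag(\Phi)\Diag(x^{p/2}),
\]
and $\gamma x_i^{p_i}\Phi_i^2/\beta_i=w_i\xi_i/(1-\xi_i)$. Hence, for $Z\in\mathbb S^r_+$,
\[
\det\cL(x;VZV^\top)=\det(I+Z\Sigma')\prod_i\beta_i,\qquad\text{where }\ \Sigma':=\sum_i\frac{w_i\xi_i}{1-\xi_i}v_iv_i^\top\preceq\Sigma .
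\]
Let $Q':=(I+\Sigma')^{-1}$ and $K_\tau:=\tau A^{-1}-I\succeq0$. Then $(I+\psi A\Sigma')Q'=\psi A(I+K_\tau Q')$, and so
\begin{equation}\label{eq:fform}
f(x)=\ldet A-(r-s)\log\tau+\ldet\big(I+K_\tau^{1/2}Q'K_\tau^{1/2}\big).
\end{equation}
With $Q$ in place of $Q'$, the right-hand side is $g_\tau(P)$. By Lemma \ref{lem:region}(i), $Q'\succeq Q$. Therefore $f(x)\ge g_\tau(P)$.

For $\tau\ge a_1$, we have $P^{1/2}AP^{1/2}+\tau Q\preceq\tau I$, and hence
\[
\tau\,\frac{\partial g_\tau(P)}{\partial\tau}=\tau\tr\big((P^{1/2}AP^{1/2}+\tau Q)^{-1}Q\big)-(r-s)\ge\tr Q-(r-s)=0 .
\]
Thus $g_\tau(P)\ge g_{a_1}(P)$, which proves the first claim.

By Remark \ref{rem:comp}, we can apply the first claim to the complementary data at $(\e-x,Q)$. This gives $\zhc\ge\ldet A+\ldet(A^{-1}Q+P/a_n)+s\log a_n=g_{a_n}(P)$.
\end{proof}

\begin{theorem}\label{thm:main}
For every instance satisfying \eqref{eq:assume}, we have $\zp\le\zh$. If $C\succ0$, then in addition:
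\begin{itemize}
\item[(i)] $\zp\le\zhc$;
\item[(ii)] $\zp\le\zc\le\zs$;
\item[(iii)] $\zp<\zc$ unless $\zc=\zopt$, and consequently $\zp<\zs$ unless $\zs=\zopt$;
\item[(iv)] if all principal minors of order $s+1$ of $B-a_nB_T$ are nonzero, then $\zp<\zhc$ unless $\zhc=\zopt$.
\end{itemize}
\end{theorem}

\begin{proof}
The first claim and (i) follow from \eqref{eq:Fg} and Lemma \ref{lem:hNLP}. For the rest, let $(x,P)$ be optimal for \eqref{Proj}, and let $h_1,\dots,h_n$ be orthonormal vectors with $Ah_i=a_ih_i$.

(ii) The numbers $\pi_i:=h_i^\top Ph_i$ lie in $[0,1]$ and sum to $s$. Let $c_i:=(a_i-a_n)/\max\{a_i,a_s\}$, which is a strictly increasing function of $a_i$. In \eqref{eq:Gamma}, we choose
\[
\Theta:=\sum_i\frac{a_n}{\max\{a_i,a_s\}}\,h_ih_i^\top .
\]
Then $\tr(\Theta K^{1/2}PK^{1/2})=\sum_ic_i\pi_i$. The $s$ greatest eigenvalues of $\varphi(\Theta)$ are $\log(a_i/a_n)-c_i$, for $i\le s$. Therefore
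\begin{equation}\label{eq:slack}
\zp\le F(P)\le\zc-\sum_{i\le s}(c_i-c_s)(1-\pi_i)-\sum_{i>s}(c_s-c_i)\pi_i\le\zc .
\end{equation}

Next, $Z:=V^{-\top}(h_1\ \cdots\ h_s)$ satisfies $\ldet(Z^\top BZ)-\ldet(Z^\top B_TZ)=\zc$, and the left-hand side depends only on the range of $Z$. Given a diagonal $D\succ0$, let the columns of $U$ be an orthonormal basis of the range of $D^{-1}Z$. Then
\[
\zc=\ldet(U^\top DBDU)-\ldet(U^\top DB_TDU).
\]
Applying the Poincar\'e separation theorem to both terms gives $\zc\le\zs$.

(iii) Suppose that $\zp=\zc$. Let $H_+$ and $H_-$ be the spans of the $h_i$ with $a_i>a_s$ and with $a_i<a_s$, respectively. Equality in \eqref{eq:slack} forces $Q$ to vanish on $H_+$ and $P$ to vanish on $H_-$.

By Lemma \ref{lem:region}(ii) with a positive weight, $v_i\perp H_-$ whenever $x_i>0$. The same statement for the complementary data gives $u_i\perp H_+$ whenever $x_i<1$. Because $h=\sum_i(u_i^\top h)v_i$ for all $h$, we conclude that $H_+\subseteq\operatorname{span}\{v_i:x_i=1\}$.

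As $\e^\top x=s$, there is a set $S$ of size $s$ with $\{i:x_i=1\}\subseteq S\subseteq\{i:x_i>0\}$. The range of $P_S$ contains $H_+$ and is orthogonal to $H_-$. So it is the sum of $H_+$ and a subspace of the $a_s$-eigenspace of $A$. By \eqref{eq:value}, $S$ has value $\zc$, and hence $\zopt=\zc$. The claim about $\zs$ now follows from (ii).

(iv) If $x$ is binary, then $\zp=\zopt$ by Proposition \ref{prop:exact}, and we are done. Otherwise, $x$ has at least $s+1$ positive components. The Gram matrix of the vectors $K^{1/2}v_i$ is $(B-a_nB_T)/a_n$, so any $s+1$ of them are independent. By Lemma \ref{lem:region}(ii), $K^{1/2}PK^{1/2}$ has rank greater than $s$. Lemmas \ref{lem:Gamma}(i) and \ref{lem:hNLP} then give $\zp\le F(P)<g_{a_n}(P)\le\zhc$.
\end{proof}

For $s<t<n$, we have $a_n=1$, and the hypothesis of (iv) says that any $s+1$ rows of $C[N,T]$ are independent. This holds generically. By comparison, the parameter $\psi$ improves the complementary NLP bound only if $\rank C[N,T]=n$ \citep[Corollary 14]{PFL}.

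In the following examples, we specify an instance by $B_T$, $C[N,T]$ and $C[T,T]$. The first one shows that no choice of hNLP parameters extends \citep[Theorem 5]{PFL} to $t=s+1$.

\begin{example}\label{ex:blocks}
Let $s,b\ge2$, $t:=s+1$ and $n:=tb$. Let $C[N,T]$ be the incidence matrix of a partition of $N$ into $t$ blocks of size $b$. Let $B_T:=I$ and $C[T,T]:=\Diag(\alpha^2,\alpha,\dots,\alpha)^{-1}$, and let $\alpha\to\infty$. If $S$ has $k_j$ elements in block $j$, then $\det B[S,S]=(1+\alpha^2k_1)\prod_{j>1}(1+\alpha k_j)$. Hence $\zopt=(s+1)\log\alpha+o(1)$.

With $V:=I$, the eigenvalues of $A=B$ are $1+\alpha^2b$ (once), $1+\alpha b$ ($s$ times), and $1$. The choice $D=I$ shows that $\zs=\zc$. Lemma \ref{lem:hNLP} at $P^\circ=(s/n)I$ bounds the hNLP values from below, and we obtain
\[
\zs=\zopt+s\log b+o(1),\quad \zhc\ge(s+2)\log\alpha-O(1),\quad \zh\ge2s\log\alpha-O(1).
\]
So both hNLP bounds exceed the spectral bound by arbitrarily large amounts, and the best of the three has gap $s\log b+o(1)$. The projector bound has gap at most $s$ for every $b$, by Theorem \ref{thm:gap} below.\hfill$\clubsuit$
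\end{example}

The second example shows that the gain is also unbounded in the range $t\le s$.

\begin{example}\label{ex:single}
Let $n$ be even, $2\le s<n/4$ and $t:=1$. Let $q$ and $h$ be orthogonal vectors in $\R^n$ with all entries $\pm1/\sqrt n$. Let
\[
B_T:=I-(1-\tfrac1n)qq^\top,\qquad C[N,T]:=h,\qquad C[T,T]:=1/\alpha .
\]
With $V:=B_T^{1/2}$, we have $Vh=h$, $A=I+\alpha hh^\top$ and $F(P)=\log(1+\alpha h^\top Ph)$.

The vector $\e$ is a weight. So for $(x,P)\in\cP$, the matrix $P-V\Diag(x)V$ is positive semidefinite by Lemma \ref{lem:region}(ii), and its trace is at most $s/n$. Since $h^\top V\Diag(x)Vh=s/n$, we get $s/n\le h^\top Ph\le2s/n$. Thus
\[
\log(1+\alpha s/n)\le\zopt\le\zp\le\log(1+2\alpha s/n).
\]

For the other bounds, we first have $\zs\ge\zc=\log(1+\alpha)$. Next, no nonzero vector lies in the range of every $P_S$, so $I-P^\circ\succ0$, and this matrix does not depend on $\alpha$. Lemma \ref{lem:hNLP} gives $\zh\ge s\log(1+\alpha)+\ldet(I-P^\circ)$.

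For $\zhc$, the best choice of $\psi$ is $1$ \citep[Theorem 12]{PFL}. We use \eqref{eq:fform} for the complementary data at the point $(1-s/n)\e$. After adding $\ldet A$, the value is $\log(1+\alpha h^\top(I+\Sigma')^{-1}h)$. Here $\Sigma'\preceq n\sum_iw_iu_iu_i^\top$, where $w$ is a weight for the complementary data, which means that $\Diag(w)\preceq B_T$. Therefore
\[
h^\top\Sigma'h\le n\,h^\top\Diag(w)h=n\,q^\top\Diag(w)q\le n\,q^\top B_Tq=1 .
\]
By Jensen's inequality, $h^\top(I+\Sigma')^{-1}h\ge1/2$, and so $\zhc\ge\log(1+\alpha/2)$.

As $\alpha\to\infty$, each of the three bounds exceeds $\zp$ by at least $\log(n/(4s))-o(1)$, while the gap of $\zp$ stays below $\log2$.\hfill$\clubsuit$
\end{example}

\section{The integrality gap}\label{sec:gap}

Throughout this section, $C\succ0$ and $m:=\min\{s,\,n-s,\,\rank C[N,T]\}$.

\subsection{A guarantee for the projector bound}

We use the sampling scheme of \citep{SinghXie}, which was applied to MESP in \citep{LiXie}. The estimate \eqref{eq:corr} below is from \citep{SinghXie}, and we give a short derivation of it.

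\begin{lemma}\label{lem:round}
Let $x\in[0,1]^n$ with $\e^\top x=s$, let $b_1,\dots,b_n\in\R^n$, and let $M:=\sum_ix_ib_ib_i^\top$. Then some $S\subset N$ with $|S|=s$ satisfies
\[
\ldet\Big(I+\textstyle\sum_{i\in S}b_ib_i^\top\Big)\ge\Gamma_s(M)-\min\{s,\rank M\}.
\]
\end{lemma}

\begin{proof}
Let $\sigma_j$ be the $j$-th elementary symmetric polynomial, and let $x_J:=\prod_{i\in J}x_i$. Draw a set $S$ of size $s$ with probability $x_S/\sigma_s(x)$. Fix $J$ with $j:=|J|\le s$. Let $y:=x[N\setminus J]$, $\ell:=s-j$ and $c:=j-\sum_{i\in J}x_i\ge0$, so that $\e^\top y=\ell+c$. From $(k+1)\sigma_{k+1}(y)\le(\e^\top y)\,\sigma_k(y)$, we get, for all $i\ge0$,
\[
\sigma_{\ell+i}(y)\le\sigma_\ell(y)\prod_{k=1}^i\frac{\ell+c}{\ell+k}\le\sigma_\ell(y)\prod_{k=1}^i\max\{1,c/k\}\le\exp(c)\,\sigma_\ell(y).
\]
Hence
\[
\sigma_s(x)=\sum_{i=0}^j\sigma_{j-i}(x[J])\,\sigma_{\ell+i}(y)\le\exp(c)\,\sigma_\ell(y)\prod_{i\in J}(1+x_i)\le\exp(j)\,\sigma_\ell(y),
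\]
and so
\begin{equation}\label{eq:corr}
\Pr(J\subseteq S)=x_J\,\sigma_\ell(y)/\sigma_s(x)\ge\exp(-j)\,x_J .
\end{equation}

Let $Z$ be the Gram matrix of the $b_i$. By \eqref{eq:corr} and the Cauchy--Binet formula,
\[
\mathbb E\det\Big(I+\sum_{i\in S}b_ib_i^\top\Big)=\sum_J\Pr(J\subseteq S)\det Z[J,J]\ge\sum_{j=0}^s\exp(-j)\,\sigma_j(\lambda(M)).
\]
The terms with $j>\rank M$ vanish. Let $\mu$ attain the maximum in Lemma \ref{lem:Gamma}(ii). Each $\sigma_j$ is Schur-concave on the nonnegative orthant, so $\sum_{j\le s}\sigma_j(\lambda(M))\ge\prod_i(1+\mu_i)=\exp\Gamma_s(M)$. Thus the expectation is at least $\exp(\Gamma_s(M)-\min\{s,\rank M\})$.
\end{proof}

\begin{theorem}\label{thm:gap}
If $D\preceq B_T\preceq\kappa D$ for a diagonal matrix $D\succ0$, then
\[
\zp-\zopt\le m\,(1+\log\kappa).
\]
In particular, $\kappa$ can be taken to be the condition number of $B_T$.
\end{theorem}

\begin{proof}
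Let $(x,P)$ be optimal for \eqref{Proj}, and let $b_i:=K^{1/2}v_i/\sqrt{D_{ii}}$. The vector $\diag(D)$ is a positive weight for the complementary data. So Lemma \ref{lem:region}(iii), applied to those data, gives $K^{1/2}PK^{1/2}\preceq M:=\sum_ix_ib_ib_i^\top$.

Let $S$ be given by Lemma \ref{lem:round}, and let $V_S$ consist of the rows of $V$ indexed by $S$. Then
\[
P_S=V_S^\top B_T[S,S]^{-1}V_S\succeq\kappa^{-1}V_S^\top D[S,S]^{-1}V_S .
\]
Hence $\sum_{i\in S}b_ib_i^\top\preceq\kappa M_S$, where $M_S:=K^{1/2}P_SK^{1/2}$. Let $k:=\min\{s,\rank K\}$. Since $\rank M\le\rank K$ and $\rank M_S\le k$,
\[
\Gamma_s(K^{1/2}PK^{1/2})\le\Gamma_s(M)\le k+\ldet(I+\kappa M_S)\le k(1+\log\kappa)+\ldet(I+M_S).
\]
Adding $s\log a_n$, we get $\zp\le F(P_S)+k(1+\log\kappa)\le\zopt+k(1+\log\kappa)$.

If $\rank C[N,T]<n$, then $a_n=1$ and $K=A-I$. So in all cases, $k\le\min\{s,\rank C[N,T]\}$. Finally, $(\kappa D)^{-1}\preceq B_T^{-1}\preceq\kappa(\kappa D)^{-1}$. By Remark \ref{rem:comp}, the same argument for the complementary data bounds the gap by $(n-s)(1+\log\kappa)$.
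\end{proof}

Example \ref{ex:blocks} has $\kappa=1$ and $m=s$. So the gap of $\min\{\zs,\zh,\zhc\}$ is not bounded by any function of $m$ and $\kappa$.

\subsection{Optimality of the leading term}

Given a partition of $N$ into groups, a \emph{transversal} is a set with exactly one element in each group. We prove the following lemma in the Appendix.

\begin{lemma}\label{lem:reduction}
For every integer $L\ge5$, there are an integer $\Lambda\ge1$, an NP-hard promise problem, and a randomized polynomial-time reduction with the following properties. The reduction outputs a positive integer $\nu$, a partition of a set $N$ into $s:=L\nu$ groups of size at least $2$, and an integer matrix $G$ with rows indexed by $N$ and with $GG^\top\preceq\Lambda I$.
\begin{itemize}
\item For a yes-instance, the rows in some transversal have rank at most $\nu$.
\item For a no-instance, with probability at least $3/4$, the rows in every transversal have rank at least $s-3\nu$.
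\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:hard}
For every $\varepsilon\in(0,1)$, there is a $\kappa_0$ such that the following holds for each fixed integer $\kappa\ge\kappa_0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm returns a number in
\[
\big[\zopt,\ \zopt+(1-\varepsilon)\,m\log\kappa\big]
\]
for all rational instances with $I\preceq B_T\preceq\kappa I$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:reduction} with $L>4/\varepsilon$, and let $\kappa\ge2$. Let $H\in\{0,1\}^{n\times s}$ be the incidence matrix of the partition, let $\alpha:=\kappa^s$, and define
\[
B_T:=I+\tfrac{\kappa-1}{\Lambda}GG^\top,\qquad C[N,T]:=H,\qquad C[T,T]:=\alpha^{-1}I .
\]
Then $I\preceq B_T\preceq\kappa I$, $B=B_T+\alpha HH^\top$ and $m=s$.

Suppose that $S$ has size $s$ and is not a transversal, and let $k_j$ be its number of elements in group $j$. Some $k_j$ is zero, and $B_T\succeq I$. So the value of $S$ is at most
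\[
\textstyle\sum_j\log(1+\alpha k_j)\le(s-1)\log\alpha+s\log2=s\log(2\alpha)-s\log\kappa .
\]
If $S$ is a transversal, then $B[S,S]=B_T[S,S]+\alpha I$, and so $s\log\alpha\le\ldet B[S,S]\le s\log(2\alpha)$.

For a yes-instance, some transversal has $\det B_T[S,S]\le\kappa^\nu$. Hence
\[
\zopt\ge s\log\alpha-\nu\log\kappa .
\]
For a no-instance, with probability at least $3/4$, every transversal contains $s-3\nu$ independent integer rows. Their Gram determinant is at least $1$. Expanding in principal minors gives $\det B_T[S,S]\ge(\kappa/(2\Lambda))^{s-3\nu}$. Taking both kinds of sets into account,
\[
\zopt\le s\log\alpha-(s-3\nu)\log\kappa+s\log(4\Lambda).
\]
The two thresholds differ by $s\big((1-4/L)\log\kappa-\log(4\Lambda)\big)$. For all sufficiently large $\kappa$, this exceeds $(1-\varepsilon)s\log\kappa+1$. So an algorithm as in the statement would decide the promise problem with bounded error.
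\end{proof}

\section{Variants of the relaxation}\label{sec:variants}

\subsection{Dropping the variable $W$}\label{sec:small}

The variable $W$ has order $r^2$, but \S\S\ref{sec:compare}--\ref{sec:gap} use it only through \eqref{eq:var}. For a fixed weight $w>0$, condition \eqref{eq:var} together with $x\le\e$ is the linear matrix inequality
\begin{equation}\label{eq:LMI}
\begin{pmatrix}
Q&QE^{1/2}&QV^\top\Diag(w)^{1/2}\\
E^{1/2}Q&I&0\\
\Diag(w)^{1/2}VQ&0&\Diag(\e-x)
\end{pmatrix}\succeq0 .
\end{equation}
Let $C\succ0$, and fix positive weights $w$ and $\bar w$ for the original and the complementary data. In \eqref{Proj}, replace $\cP$ by the set defined by $\e^\top x=\tr P=s$ and the two corresponding inequalities \eqref{eq:LMI}, each of order $3n$. The proofs above apply unchanged, and they show that the resulting bound
\begin{itemize}
\item satisfies Theorem \ref{thm:main}(ii) and (iii), whatever the weights are;
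\item dominates every admissible original hNLP bound with $\Phi_i^2/d_i=w_i$ for all $i$, and every complementary one with $\Phi_i^2/d_i=\bar w_i$ for all $i$;
\item satisfies Theorem \ref{thm:gap}, if $\bar w=\diag(D)$ and $w=\diag((\kappa D)^{-1})$.
\end{itemize}

\subsection{A relaxation with no matrix variables}\label{sec:bridge}

If the only aim is to remove the hypotheses of \citep[Theorem 5]{PFL}, then a sum of two hNLP objectives suffices. Let $C\succ0$ and $\tau>0$. Obtain $A_\tau$ from $A$ by replacing each eigenvalue $a_i$ with $\max\{a_i,\tau\}$, and let $R_\tau:=VA_\tau V^\top$. Then $R_\tau\succeq B$ and $B_T^{-1}\succeq\tau R_\tau^{-1}$. So we can choose admissible hNLP objectives $f'$ for the data $(B,R_\tau,s)$ with $\psi=1$, and $f''$ for the data $(R_\tau^{-1},B_T^{-1},n-s)$ with $\psi=\tau$.

\begin{proposition}\label{prop:bridge}
The function
\[
f_\tau(x):=f'(x)+f''(\e-x)+\ldet A_\tau
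\]
is concave on $[0,1]^n$, and $f_\tau(\chi^S)=\ldet B[S,S]-\ldet B_T[S,S]$ for $|S|=s$. If $a_{s+1}\le\tau\le a_s$, then $f_\tau(x)\le\zc\le\zs$ for all $x\in[0,1]^n$.
\end{proposition}

\begin{proof}
Both $f'$ and $f''$ are concave. We have $f'(\chi^S)=\ldet B[S,S]-\ldet R_\tau[S,S]$. By Jacobi's identity, $f''(\e-\chi^S)+\ldet A_\tau=\ldet R_\tau[S,S]-\ldet B_T[S,S]$. Adding these gives the value at $\chi^S$.

Since $\cL(x;M)$ is nondecreasing in $M$, we have $f'\le0$ and $f''\le-(n-s)\log\tau$. So $f_\tau\le\sum_i\log\max\{a_i,\tau\}-(n-s)\log\tau$, which equals $\zc$ for $\tau\in[a_{s+1},a_s]$.
\end{proof}

This family interpolates between the two hNLP relaxations. At $\tau=a_n$, we have $R_\tau=B$, and $f_\tau$ is the complementary hNLP objective. At $\tau=a_1$, we have $R_\tau=a_1B_T$, and $f_\tau$ is the original hNLP objective with $\psi=1/a_1$, after rescaling $\Phi$.

\subsection{The factorization, linx and BQP bounds}

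For $\gamma>0$, let
\[
F_{\rm linx}:=\tfrac12\big(\ldet(\gamma APA+Q)-s\log\gamma\big),\qquad
F_{\rm BQP}:=\ldet\big(\gamma\cW(A)+Q\big)-s\log\gamma .
\]
The first expression is the ``glinx'' objective of \citep{PAFL}, applied to $A$. We maximize each function subject to \eqref{eq:P1}--\eqref{eq:P2}. For $F_{\rm BQP}$, we add the valid equation $W\vect(I)=s\vect(P)$.

\begin{proposition}\label{prop:extend}
The functions $F$, $F_{\rm linx}$ and $F_{\rm BQP}$ are concave, and they equal the MERSP objective when $x=\chi^S$ with $S$ feasible. If $B_T=I$, then their maxima are, respectively, the augmented factorization bound with shift $\lambda_n(B)$, the scaled linx bound, and the scaled BQP bound for MESP.
\end{proposition}

\begin{proof}
Concavity is clear. If $x=\chi^S$, then $P=P_S$. Also $W=\vect(P_S)\vect(P_S)^\top$, because the difference is positive semidefinite with trace $0$. Then
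\[
\gamma APA+Q=(\sqrt\gamma AP+Q)(\sqrt\gamma AP+Q)^\top,\qquad \gamma\cW(A)+Q=\gamma PAP+Q .
\]
In the basis $(U\ \bar U)$, the matrices $\sqrt\gamma AP+Q$ and $\gamma PAP+Q$ are block triangular. So both functions equal $\ldet(U^\top AU)$. For $F$, see Proposition \ref{prop:exact}.

Now let $B_T=V=I$. Lemma \ref{lem:region}(ii) with $w=\e$, together with $\tr P=s$, gives $P=\Diag(x)$. By convexity, every $x\in[0,1]^n$ with $\e^\top x=s$ occurs. Then $F$ and $F_{\rm linx}$ are the objectives of \citep{Li} and \citep{linx}.

Further, \eqref{eq:P2} gives $W_{ii}\succeq x_i\e_i\e_i^\top$, and $\sum_iW_{ii}=\Diag(x)$ forces equality. As $W\succeq0$, we get $W_{ij}=X_{ij}\e_i\e_j^\top$ for some $X\in\mathbb S^n$. The constraints on $W$ become $X\succeq xx^\top$, $\diag(X)=x$ and $X\e=sx$, and $\cW(A)$ is the Hadamard product $B\circ X$. This is the relaxation of \citep{BQP}.
\end{proof}

\section{Outlook}\label{sec:out}

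Our results are theoretical, and we have run no numerical experiments. Solving \eqref{Proj} costs much more than solving an hNLP relaxation, so the variants in \S\S\ref{sec:small}--\ref{sec:bridge} are the natural ones to test within branch-and-bound. Theorem \ref{thm:main} covers all parameters for which \citep{PFL} establishes convexity. For MESP, \citep{NLPId} found instances where the NLP objective stays concave beyond the usual range, and we make no claim about such parameters. Finally, Theorems \ref{thm:gap} and \ref{thm:hard} match only to leading order as $\kappa\to\infty$. The best gap attainable in polynomial time for a given $\kappa$ remains open.

\section*{Appendix}

We use the hardness of label cover on regular graphs, which follows from the PCP theorem \citep{ALMSS} and parallel repetition \citep{Raz}; see \citep[Section 16.4]{WS}. It says that for every $\delta>0$, there is a finite alphabet $\mathcal A$ for which the following problem is NP-hard. The input is a regular bipartite graph with vertex set $\mathcal V$, and a nonempty set of accepted pairs of labels for each edge. In a yes-instance, some labeling $\mathcal V\to\mathcal A$ satisfies all edges. In a no-instance, every labeling satisfies at most a $\delta$ fraction of the edges.

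\begin{proof}[Proof of Lemma \ref{lem:reduction}]
Let $\delta:=1/(256L^2)$, $\nu:=|\mathcal V|$ and $s:=L\nu$. By regularity, each vertex lies on a $2/\nu$ fraction of the edges. We use the following constants, which depend only on $L$:
\[
k:=L+|\mathcal A|+4,\quad \omega:=2|\mathcal A|^{2k},\quad M:=16(2\omega)^L,\quad \Delta:=32kL(1+2kL),\quad \Lambda:=2k\Delta\omega M^2 .
\]

\emph{The construction.} For each of $s$ groups, sample $k$ edges uniformly, all independently. The elements of a group are the ways of choosing an accepted pair for each of its $k$ edges, with each way listed twice. So a group has between $2$ and $\omega$ elements. The \emph{support} of an element is the set of at most $2k$ vertex--label pairs that it uses.

Let $G_0$ have one row for each element and one column for each pair in $\mathcal V\times\mathcal A$. The entries on the support of a row are independent and uniform in $\{1,\dots,M\}$, and all other entries are zero. Call a vertex \emph{heavy} if it lies on more than $\Delta$ of the $ks$ sampled edges. We obtain $G$ from $G_0$ by zeroing all rows of each group that has an edge with a heavy endpoint.

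The row sums of $G$ are at most $2kM$, and its column sums are at most $\Delta\omega M$. Hence $GG^\top\preceq\Lambda I$. For a yes-instance, choose from each group an element that agrees with a satisfying labeling. These rows are supported on $\nu$ columns, so their rank is at most $\nu$.

Now consider a no-instance. We show that each of three bad events has probability at most $1/16$.

\emph{Step 1: matchings.} Say that $X\subseteq\mathcal V\times\mathcal A$ \emph{covers} an edge if it contains both vertex--label pairs of some accepted pair for that edge. Say that $X$ covers a group if it covers all $k$ of its edges.

We claim that a set $X$ with $|X|\le s$ covers at most half of the edges. Fewer than $\nu/8$ vertices have more than $8L$ labels in $X$, and these vertices meet less than a quarter of the edges. If the claim failed, then $X$ would cover more than a quarter of the edges using vertices with at most $8L$ labels each. Giving each vertex a random one of its labels in $X$ would satisfy more than a $\frac14(8L)^{-2}=\delta$ fraction of the edges in expectation, a contradiction.

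So a fixed such $X$ covers each group with probability at most $2^{-k}$, independently. The probability that some $X$ with $|X|\le s$ covers at least $\nu$ groups is therefore at most $2^{\nu|\mathcal A|}\,2^s\,2^{-k\nu}\le1/16$. Assume that this does not happen.

For a transversal $S$, join each element of $S$ to the pairs in its support. Let $S_0\cup X$ be a minimum vertex cover of this bipartite graph, with $S_0\subseteq S$ and $X\subseteq\mathcal V\times\mathcal A$. Then $|X|\le s$, and $X$ covers the group of every element of $S\setminus S_0$. Hence $|S_0|>s-\nu$. By K\H{o}nig's theorem, the graph has a matching of size $s-\nu$.

\emph{Step 2: ranks.} Condition on the sampled edges, and fix a transversal and such a matching. The matching is the diagonal of a square submatrix of $G_0$. Condition also on the off-diagonal entries of this submatrix, and reveal the diagonal entries one at a time. We maintain an index set, initially empty, whose principal submatrix is nonsingular, and we add the current index whenever this property is preserved.

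The enlarged determinant is a nonconstant affine function of the entry being revealed. So each step fails with conditional probability at most $1/M$, and at least $\nu$ steps fail with probability at most $2^sM^{-\nu}$. There are at most $\omega^s$ transversals. Hence, except with probability $(2\omega)^sM^{-\nu}\le1/16$, every transversal has rank at least $s-2\nu$ in $G_0$.

\emph{Step 3: heavy vertices.} Condition on one sampled edge. The expected number of sampled edges at a given endpoint of it is at most $1+2ks/\nu=1+2kL$. So that endpoint is heavy with probability at most $(1+2kL)/\Delta$. The expected number of zeroed groups is then at most $2ks(1+2kL)/\Delta=\nu/16$. Except with probability $1/16$, fewer than $\nu$ groups are zeroed.

Altogether, with probability at least $13/16$, every transversal has rank at least $s-3\nu$ in $G$.
\end{proof}

\end{document}
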